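\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{times,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Fc}{\mathcal F}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\dG}{d_{\mathrm G}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\MAJ}{\operatorname{MAJ}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\Sub}{\operatorname{Sub}}

\title{A Short Proof of Optimal Chain-of-Thought Bagging\\ via Out-of-Bag Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altabaa, Lafferty, and Montasser~\cite{ALM} proved that chains-of-thought (CoT) of length $T$ can be learned from $O((\dG+\log(1/\delta))/\varepsilon)$ demonstrations, where $\dG$ is the Graph dimension of the class of generators. Their learner is a majority vote of $O(\log(T/\delta))$ consistent generators, each fit to a bootstrap of a random prefix of the data. Their analysis imports a second-moment theorem for consistent learners and a martingale-based suffix-averaging theorem. We give a short proof, for the same algorithm and ensemble size, whose only input from learning theory is the Sauer--Shelah lemma. The main step is to draw each bootstrap as half of a larger bootstrap, whose out-of-bag examples serve as a hold-out set. Suffix averaging disappears from the argument, which therefore also covers ordinary bagging.
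\end{abstract}

\section{Introduction}

A language model writes out a long derivation by calling one next-token predictor many times, and any of these calls can spoil the result. One might expect longer derivations to require more training demonstrations. It is now known that they do not, and that a method as plain as bagging \cite{Breiman} avoids any such cost. The purpose of this note is to give that fact an equally plain proof.

\paragraph{The Learning Model.}
We work in the model of Joshi et al.~\cite{Joshi}. A \emph{generator} is a map $f\colon\Sigma^\star\to\Sigma$ from strings to tokens. Starting from a prompt $x$ and appending its own prediction $T$ times, it produces a chain $f^{(1:T)}(x)\in\Sigma^T$. The learner receives $n$ independent examples $(x,y)$ from a distribution $P$ that is \emph{realizable} by a class $\Fc$, meaning that $y=f_\star^{(1:T)}(x)$ almost surely for some $f_\star\in\Fc$. It seeks a generator with small \emph{CoT risk}
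\[
\err(f):=\Pr_{(x,y)\sim P}\big[f^{(1:T)}(x)\neq y\big].
\]

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llllc@{}}
\toprule
\textbf{Reference}&\textbf{Risk}&\textbf{Bound in expectation}&\textbf{High-probability step}&\textbf{Needs prefixes}\\
\midrule
\cite{Montasser}&robust&second-moment theorem&suffix averaging&yes\\
\cite{HS}&robust&Sauer--Shelah count&suffix averaging&yes\\
\cite{ALM}&CoT&second-moment theorem&suffix averaging&yes\\
\textbf{This note}&CoT&Sauer--Shelah count&out-of-bag hold-out&no\\
\bottomrule
\end{tabular}
\caption{Tools used in realizable analyses of bagging when one example requires many correct predictions.}
\label{tab:tools}
\end{table}

\paragraph{Prior Work.}
Joshi et al.~\cite{Joshi} analyzed a single consistent generator, with a sample complexity logarithmic in $T$. Bounds free of $T$ followed, involving the dual VC dimension \cite{HMM} or the Littlestone dimension \cite{DMM}, and Li~\cite{Li} then obtained the optimal rate with a one-inclusion learner. Altabaa, Lafferty, and Montasser~\cite{ALM} showed that bagging attains this rate for binary alphabets, and comes within a factor $\log|\Sigma|$ of it for finite ones.

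Their proof adapts Montasser's analysis of adversarially robust learning \cite{Montasser} and rests on two outside theorems. One is a second-moment bound for consistent learners \cite{AHLZ,RZ}, obtained by applying the classical PAC bound \cite{BEHW} to a family of conditional distributions. The other is the suffix-averaging theorem \cite{ACSZ}, which combines a forward and a reverse martingale inequality and is the reason the algorithm uses random prefixes. For robust learning, Hanneke and Shaeiri~\cite{HS} gave a counting argument that avoids the first theorem, but they too rely on the second (Table~\ref{tab:tools}). This leaves the following question:
\begin{center}
\emph{Can the guarantee for bagging be proved from first principles, without suffix averaging?}
\end{center}

\section{Our Contributions}

We give such a proof. It consists of three short lemmas, and uses the Sauer--Shelah lemma together with the inequalities of Jensen, Markov, and Minkowski. It needs no uniform convergence theorem and no martingale. The algorithm and theorem below are Algorithm~1 and Theorem~1 of \cite{ALM}, with the constant made explicit.

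\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\centerline{\textbf{Algorithm 1: Bagging with a CoT-consistent oracle \cite{ALM}}}
\smallskip
\textbf{Input:} Examples $S=(z_1,\dots,z_n)$, a confidence parameter $\delta$, and an oracle $U\mapsto\widehat f_U$.\par
1. Let $N=\max\{4,\lceil\log_2(2T/\delta)\rceil\}$.\par
2. Independently for $i=1,\dots,N$:\par
\hspace*{1.5em}(a) Pick a uniform $k\in\{\lceil n/4\rceil,\dots,n-1\}$, and let $S_{\le k}=(z_1,\dots,z_k)$.\par
\hspace*{1.5em}(b) Draw $S'_i\sim\Unif(S_{\le k})^k$, and compute $\widehat f_{S'_i}$.\par
\textbf{Output:} The generator $\widehat h=\MAJ(\widehat f_{S'_1},\dots,\widehat f_{S'_N})$, which maps each string to the most frequent of the $N$ predicted tokens, breaking ties by a fixed rule.
\end{minipage}}
\end{center}

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $\Fc$ have Graph dimension $\dG$, let $P$ be a distribution on $\Sigma^\star\times\Sigma^T$ realizable by $\Fc$, and let $n\ge4$ and $\delta\in(0,1)$. For every CoT-consistent oracle, with probability at least $1-\delta$ over $S\sim P^n$ and the bootstraps, the output of Algorithm~1 satisfies
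\[
\err(\widehat h)\le 2^{16}\cdot\frac{23\,\dG+\ln(1/\delta)}{n}.
\]
\end{restatable}

\begin{remark}[Ordinary Bagging]\label{rem:ordinary}
The proof uses nothing about the law of $k$ except that $n/4\le k\le n$. Taking $k=n$ gives the same guarantee for Breiman's original procedure, which resamples the whole training set.
\end{remark}

\begin{remark}[Attribution]\label{rem:credit}
What is new here, to our knowledge, is the conversion from expected to high-probability bounds in Lemma~\ref{lem:oob}, and the two-stage view of a bootstrap that makes it applicable. Section~\ref{sec:related} describes its antecedents. Lemma~\ref{lem:half} condenses the count of Hanneke and Shaeiri~\cite{HS} and sums it over all error levels, as in \cite{AHLZ}. The squared worst-step loss is from \cite{ALM}, and fixing a worst input for each example in advance is from \cite{Montasser,HS,ALM}. Lemma~\ref{lem:vote} and its union bound are from \cite[Lemma~5]{ALM}; we shorten the proof by using Minkowski's inequality in place of a case analysis.
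\end{remark}

\section{Overview of Proof Ideas}

The easiest high-probability bounds come from testing a predictor on examples it has not seen. Bagging provides such examples, but not directly for a useful predictor. A single voter misses a constant fraction of the data, yet its CoT risk can grow with $T$ \cite{Li}. The vote over all bootstraps is accurate, yet it depends on every example. We therefore work with an object between the two.

\paragraph{Half-Sample Votes.}
To draw a bootstrap of size $k$, first draw a bootstrap $W$ of size $2k-1$, and then keep $k$ of its entries at random. Consider the vote over all such halves of a fixed $W$. Lemma~\ref{lem:half} shows that its expected loss is $O(\dG/k)$ whenever $W$ and the test example are i.i.d.\ from a realizable distribution. The reason is that a consistent generator can err on $b$ given examples only if its half omits them all, which has probability at most $2^{-b}$, and there are few error patterns to choose from.

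\paragraph{Out-of-Bag Validation.}
The larger bootstrap $W$ still misses about a fraction $e^{-2}$ of the data. We look at the total loss of the half-sample vote on these examples in two ways. With the data fixed, $W$ is an i.i.d.\ sample from the empirical distribution, so this loss averages to $O(\dG)$ for \emph{every} training set. With the resampling indices fixed, it is a sum of independent test losses, so it is exponentially unlikely to understate the risk by much. Jensen's inequality joins the two facts (Lemma~\ref{lem:oob}).

\paragraph{Finitely Many Voters.}
By convexity, the vote over all bootstraps is at least as good as the average half-sample vote. Lemma~\ref{lem:vote} passes from that vote to $N$ sampled voters, and is the only step in which $T$ matters.

\section{Technical Definitions}

\paragraph{Examples and Errors.}
The alphabet $\Sigma$ may be finite or infinite. We write $\circ$ for concatenation and $[m]=\{1,\dots,m\}$, and we assume, as usual, that the maps below are measurable. All examples lie in $\Zc:=\{(x,f_\star^{(1:T)}(x)):x\in\Sigma^\star\}$, which has $P$-probability one. For $z=(x,y)\in\Zc$ and $t\in[T]$, let
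\[
\xi_t(f,z):=\mathbf 1\{f(x\circ y_{1:t-1})\neq y_t\}.
\]
By induction on $t$, every generator $f$ satisfies
\begin{equation}\label{eq:steps}
f^{(1:T)}(x)=y\quad\Longleftrightarrow\quad \xi_t(f,z)=0\ \text{ for all }t\in[T].
\end{equation}
For a sequence $S$ of examples and a sequence $I$ of indices, $S(I)$ lists the corresponding entries of $S$. We write $\Unif(S)^k$ and $\Sub_k(S)$ for the laws of $S(I)$ when $I$ consists of $k$ successive uniform draws with and without replacement, respectively. Neither law depends on the order of $S$.

\paragraph{The Oracle.}
A \emph{CoT-consistent oracle} is a deterministic map sending each finite sequence $U$ from $\Zc$ to a generator $\widehat f_U\in\Fc$ that reproduces all the chains in $U$. It may depend on the order and multiplicities in $U$. By \eqref{eq:steps},
\begin{equation}\label{eq:cons}
\xi_t(\widehat f_U,z)=0\qquad\text{for every entry $z$ of $U$ and every $t\in[T]$.}
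\end{equation}

\paragraph{Graph Dimension.}
The Graph dimension $d=\dG$ is the VC dimension of the sets $\{(u,s)\in\Sigma^\star\times\Sigma:f(u)\neq s\}$, $f\in\Fc$. The Sauer--Shelah lemma \cite{Sauer,Shelah}, in its usual numerical form \cite{BEHW}, states that for $j\ge d\ge1$ and any pairs $(u_1,s_1),\dots,(u_j,s_j)$, distinct or not,
\begin{equation}\label{eq:sauer}
\Big|\big\{\{i\in[j]:f(u_i)\neq s_i\}:f\in\Fc\big\}\Big|\le(ej/d)^d.
\end{equation}

\section{Proof of Theorem~\ref*{thm:main}}

We recall the statement to be proved.

\mainthm*

If $d=0$, then $\Fc=\{f_\star\}$, because $f(u)\neq f_\star(u)$ would make the pair $(u,f(u))$ shattered. In that case $\widehat h=f_\star$ has zero risk. If $d=\infty$, or if $d\ge1$ and $n=4$, the bound exceeds one. So assume $1\le d<\infty$ and $n\ge5$, which makes every prefix length $k$ at least $2$.

\subsection{Expected Loss of Half-Sample Votes}

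For $W\in\Zc^{2k-1}$ and $z\in\Zc$, define the loss of the half-sample vote by
\[
\ell_k(W,z):=\max_{t\in[T]}\Big(\E_{U\sim\Sub_k(W)}\,\xi_t(\widehat f_U,z)\Big)^2\in[0,1].
\]

\begin{lemma}[Expected Loss]\label{lem:half}
For every distribution $D$ on $\Zc$, we have $\E_{W\sim D^{2k-1}}\,\E_{z\sim D}\,\ell_k(W,z)\le 22d/k$.
\end{lemma}

\begin{proof}
Fix $w=(w_1,\dots,w_{2k})\in\Zc^{2k}$, and draw $U=w(I)\sim\Sub_k(w)$. Let $p_i:=\max_t\E_U\,\xi_t(\widehat f_U,w_i)$, and fix a step $t_i$ attaining the maximum. If $i\in I$, then $\widehat f_U$ makes no error on $w_i$, by \eqref{eq:cons}. The event $i\notin I$ has probability $1/2$, and conditionally on it $U\sim\Sub_k(w_{-i})$, where $w_{-i}$ is $w$ without its $i$-th entry. Hence $p_i\le1/2$ and $\ell_k(w_{-i},w_i)=4p_i^2$. When $w\sim D^{2k}$, each pair $(w_{-i},w_i)$ has the law of $(W,z)$, so the expectation in the lemma equals $\frac2k\,\E_w\sum_ip_i^2$. It suffices to show that $\sum_ip_i^2\le11d$ for every $w$.

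Reorder $w$ so that $p_1\ge\dots\ge p_{2k}$. Given $j$ with $d<j\le2k$, consider the random set
\[
A:=\{i\in[j]:\xi_{t_i}(\widehat f_U,w_i)=1\},\qquad \E|A|=p_1+\dots+p_j\ge jp_j.
\]
The steps $t_i$ do not depend on $U$, so $A$ takes at most $(ej/d)^d$ values, by \eqref{eq:sauer}. By \eqref{eq:cons}, $A$ lies in the complement of $I$, a uniform $k$-subset of $[2k]$. Each value $B$ of $A$ therefore has probability at most $\prod_{s=0}^{|B|-1}\frac{k-s}{2k-s}\le2^{-|B|}$. Jensen's inequality gives
\[
2^{jp_j}\le\E\,2^{|A|}=\sum_B2^{|B|}\Pr[A=B]\le(ej/d)^d.
\]
That is, $p_j\le\psi(j/d)/\ln2$, where $\psi(u):=(1+\ln u)/u$. The function $\psi$ decreases on $[1,\infty)$, and $\int_1^\infty\psi(u)^2\,du=\int_0^\infty(1+s)^2e^{-s}\,ds=5$. Using $p_j\le1/2$ for $j\le d$, we conclude that
\[
\sum_jp_j^2\le\frac d4+\frac{5d}{(\ln2)^2}\le11d.\qedhere
\]
\end{proof}

\subsection{Out-of-Bag Analysis and Sparsification}

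The next lemma says that bootstrapping turns any distribution-free bound in expectation into an exponential moment bound. It uses no property of the loss other than boundedness.

\begin{lemma}[Out-of-Bag Bound]\label{lem:oob}
Let $k\ge2$ and $1\le m\le2k$. Suppose that $\ell\colon\Zc^m\times\Zc\to[0,1]$ satisfies $\E_{W\sim D^m}\E_{z\sim D}\,\ell(W,z)\le M/k$ for every distribution $D$ on $\Zc$. Then
\[
\E_{S\sim P^k}\exp\Big(\frac{k\,R(S)}{64}\Big)\le e^{M+1/4},\qquad\text{where}\quad R(S):=\E_{W\sim\Unif(S)^m}\,\E_{z\sim P}\,\ell(W,z).
\]
\end{lemma}

\begin{proof}
Let $S=(z_1,\dots,z_k)\sim P^k$, and let $V$ be uniform on $[k]^m$ and independent of $S$. Let $H\subseteq[k]$ be the set of indices absent from $V$. Define the risk and the out-of-bag loss by
\[
r:=\E_{z\sim P}\,\ell(S(V),z),\qquad L:=\sum_{i\in H}\ell(S(V),z_i),
\]
so that $R(S)=\E_V[r]$.

First fix $S$. Extending the sum in $L$ to all $i\in[k]$ and using the hypothesis with $D=\Unif(S)$ gives $\E_V[L]\le M$.

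Now fix instead $V$ and $(z_i)_{i\notin H}$. Then $r$ is fixed, and $L$ is a sum of $|H|$ independent $[0,1]$-valued variables of mean $r$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the conditional mean of $e^{-L}$ is at most $(1-r/2)^{|H|}\le e^{-|H|r/2}$. These two facts and Jensen's inequality yield
\begin{equation}\label{eq:holdout}
\E_S\exp\Big(\tfrac12\E_V\big[|H|r\big]-M\Big)\le\E_S\,\E_V\exp\Big(\tfrac12|H|r-L\Big)\le1.
\end{equation}

Finally, we replace $|H|$ by its mean $h=k(1-1/k)^m\ge k/16$. The events $\{i\in H\}$ are pairwise negatively correlated, as $(1-2/k)^m\le(1-1/k)^{2m}$, so $\operatorname{Var}|H|\le h$. Since $0\le r\le1$, we have $(h-2|H|)\,r\le\max\{h-2|H|,0\}\le(h-|H|)^2/h$. Averaging over $V$ gives
\[
\frac{k\,R(S)}{16}\le h\,R(S)\le2\,\E_V\big[|H|r\big]+1.
\]
Divide by $4$ and substitute into \eqref{eq:holdout}.
\end{proof}

We also need to compare $N$ sampled voters with the distribution they are drawn from. For a distribution $Q$ over generators, let
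\[
p_Q(z):=\max_{t\in[T]}\E_{f\sim Q}\,\xi_t(f,z),\qquad\rho(Q):=\E_{z\sim P}\big[p_Q(z)^2\big].
\]

\begin{lemma}[Sparsification]\label{lem:vote}
Let $N\ge\max\{4,\log_2(2T/\delta)\}$, and let $g=\MAJ(f_1,\dots,f_N)$ for independent $f_1,\dots,f_N\sim Q$. Then $\err(g)\le256\,\rho(Q)$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Let $q=N/4\ge1$, and let $X_z$ indicate that $g$ fails to reproduce the chain of $z$. If $X_z=1$, then $\xi_t(g,z)=1$ for some $t$, by \eqref{eq:steps}. At that step at least $\lceil N/2\rceil$ voters err, since otherwise $y_t$ has a strict majority. There are $T$ steps and at most $2^N$ sets of voters, and $T\le2^N\delta/2$, so
\[
\E X_z\le T\,2^N\,p_Q(z)^{N/2}\le\frac\delta2\big(256\,p_Q(z)^2\big)^q.
\]
By Minkowski's integral inequality for the $L_q$ norm over the voters,
\[
\|\err(g)\|_q=\|\E_{z\sim P}X_z\|_q\le\E_{z\sim P}\|X_z\|_q\le(\delta/2)^{1/q}\cdot256\,\rho(Q).
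\]
If $\rho(Q)=0$, then $\err(g)=0$ almost surely. Otherwise, apply Markov's inequality to $\err(g)^q$.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $S$, the voters of Algorithm~1 are independent with a common law $Q_S$. Any $k$ distinct positions of an i.i.d.\ sequence again hold an i.i.d.\ sequence. Hence $Q_S$ is the law of $\widehat f_U$ when we draw $k$ as in the algorithm, and then
\[
W\sim\Unif(S_{\le k})^{2k-1},\qquad U\sim\Sub_k(W).
\]
The map $a\mapsto\max_ta_t^2$ is convex on $\mathbb R^T$, so $p_{Q_S}(z)^2\le\E_k\E_W\,\ell_k(W,z)$ for every $z$. Averaging over $z\sim P$ gives $\rho(Q_S)\le\E_kR_k(S_{\le k})$, where $R_k$ is the function $R$ of Lemma~\ref{lem:oob} for $\ell=\ell_k$ and $m=2k-1$. By Lemma~\ref{lem:half}, the hypothesis of Lemma~\ref{lem:oob} holds with $M=22d$. Using $n\le4k$ and Jensen's inequality, we obtain
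\[
\E_S\exp\Big(\frac{n\,\rho(Q_S)}{256}\Big)\le\E_k\,\E_S\exp\Big(\frac{k\,R_k(S_{\le k})}{64}\Big)\le e^{22d+1/4}.
\]
By Markov's inequality and $1/4+\ln2\le1\le d$, with probability at least $1-\delta/2$ over $S$,
\[
\rho(Q_S)\le256\cdot\frac{22d+1/4+\ln(2/\delta)}{n}\le256\cdot\frac{23d+\ln(1/\delta)}{n}.
\]
For each $S$, Lemma~\ref{lem:vote} gives $\err(\widehat h)\le256\,\rho(Q_S)$ with probability at least $1-\delta/2$ over the bootstraps. Both bounds hold with probability at least $1-\delta$, which proves the theorem.
\end{proof}

\section{Additional Related Work}\label{sec:related}

\paragraph{Out-of-Bag Estimates.}
Testing bagged predictors on the examples they omit is classical \cite{BreimanOOB}. So is the use of Jensen's inequality to bound the exponential moment of an average of dependent sums \cite{Hoeffding}. Cornec~\cite{Cornec} proved concentration inequalities for cross-validation estimates of subagged predictors, and Masegosa et al.~\cite{MLIS} bounded the risk of a majority vote using the out-of-bag examples shared by pairs of voters. Inequality \eqref{eq:holdout} belongs to this family. Those works bound the risk by an empirical quantity. Lemma~\ref{lem:oob} adds that a bound in expectation, applied to the empirical distribution, controls that quantity on every sample. Applying such a bound to the empirical distribution is also a step in \cite{Montasser,ALM}, where it supplies the input to suffix averaging.

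\paragraph{Optimal PAC Learning by Voting.}
For $T=1$ and two tokens, Hanneke~\cite{Hanneke} gave the first optimal learner, building on Simon~\cite{Simon}. Larsen~\cite{Larsen} proved that bagging is optimal, and Remark~\ref{rem:ordinary} recovers this for bootstraps of size $n$. Three voters trained on disjoint samples are also optimal, both in expectation \cite{AHLZ} and with high probability \cite{RZ}. The exchangeability step in Lemma~\ref{lem:half} is the standard leave-one-out argument, as in \cite{HLW}.

\section*{AI Disclosure}
The argument and text of this note were produced by Claude, an AI model. Ideas taken from earlier work are attributed in Remark~\ref{rem:credit} and Section~\ref{sec:related}.

\end{document}
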